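# Payment Rules of Bounded Descent for Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

To verify an approximate equilibrium of a combinatorial auction, one must bound what a bidder can earn anywhere in a continuous space of bids. Bosshard, Wang and Seuken reduce this task to finitely many bids when the payment rule is non-decreasing and the opponents' strategies are piecewise constant. The first condition fails for the proxy, proportional and VCG-nearest rules. In this paper, we weaken it to cover these rules and drop the second, at the price of an additive error $\varepsilon$.

We introduce the *descent* $\Lambda$ of a payment rule, which is zero for non-decreasing rules. For a bidder with $r$ bundles and with bids and values in $[0,H]$, we sample $(O((H+\Lambda)/\varepsilon))^r$ candidates, each a bid or a one-sided limit of bids. Against arbitrary strategies, the best candidate is within $\varepsilon$ of optimal in expectation. A deterministic guarantee costs a further factor $r^{O(r)}$. The proxy and proportional rules have $\Lambda\le H$. VCG-nearest has finite descent, although for multi-minded bidders our bound grows superexponentially in the number of winners. We show that $(\Omega(H/\varepsilon))^r$ utility evaluations are necessary for black-box non-decreasing rules. Finally, we show that the earlier bound can fail in its own setting because of ties, and we replace it with an exact formula.

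## 1 Introduction

In a combinatorial auction (CA), bidders place bids on bundles of goods, and the auctioneer accepts the most valuable compatible set of bids. Many CAs charge payments in the *core*, so that no coalition has offered the seller a better deal [Day and Milgrom, 2008]. Examples are the first-price rule, the proxy and proportional rules [Ausubel and Baranov, 2020], and the VCG-nearest rule used in spectrum sales [Day and Cramton, 2012].

None of these rules is strategyproof, so they are compared through approximate Bayes-Nash equilibria ($\varepsilon$-BNEs), usually computed numerically. The reported $\varepsilon$ is justified only if the best possible deviation has been bounded. This is a global optimization problem whose objective is in general neither concave nor continuous.

### 1.1 Non-decreasing Payment Rules

Bosshard, Wang and Seuken [2018], henceforth BWS, call a rule *non-decreasing* if raising a bid never lowers the bidder's payment while the allocation stays fixed. Piecewise constant opponent strategies cut a bidder's action space into finitely many cells. The main theorem of BWS (their Theorem 1) bounds the best-response utility by a tie-winning utility at the vertices of these cells.

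The hypothesis on the rule is restrictive. BWS show that VCG-nearest violates it. Their corrigendum concedes the same for the proxy and proportional rules, and withdraws the multi-minded experiments for them. Later work recovers the property for certain rules when bidders are single-minded [Markakis and Tsikiridis, 2019; Fritsch et al., 2022].

### 1.2 Background on BNE Verification

Bosshard et al. [2020] bound the utility loss over the whole value space, for any payment rule, in terms of best responses at finitely many valuations. They find those best responses by pattern search, which has no global guarantee.

Pieroth and Sandholm [2024], building on Balcan et al. [2019], do control the error of searching a finite grid of bids. They assume bounded densities and bi-Lipschitz strategies, and the CA they treat is first-price. We know of no earlier guarantee over the full action space for multi-minded bidders under the proxy, proportional or VCG-nearest rule.

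### 1.3 Overview of our Contributions

In Section 3, we define the descent of a payment rule and bound it for these three rules. In Section 4, we prove our main result, Theorem 1. For bounded bids and values, it gives a finite set of candidates that approximates the best-response utility against arbitrary strategies, under every rule of finite descent. For non-decreasing, proxy and proportional payments, $(O(H/\varepsilon))^r$ random candidates give expected error at most $\varepsilon$. For a given cap $H$, this number does not depend on the number of bidders, goods or distinct opposing bids. In the setting of BWS, Theorem 1 gives an equality and repairs an error concerning ties (Proposition 4).

Theorem 2 turns the result into a verification algorithm for independent values. Theorem 3 shows that, for black-box non-decreasing rules, our number of candidates is optimal up to the constant in the base.

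We take from BWS the idea of moving a bid down to the least point of its cell, and the use of utility planes, which goes back to Rabinovich et al. [2013]. Our sampling argument is the leave-one-out argument for low-dimensional optimization [Clarkson, 1995; Gärtner and Welzl, 2001; Calafiore and Campi, 2005]. It applies because changes of allocation and falls in payment can be controlled by the same kind of linear constraint.

## 2 Formal Model

### 2.1 Combinatorial Auctions

There are $m$ goods and a set $N$ of $n$ bidders. Each bidder $j$ places nonnegative bids $b_j(K)$ on a fixed list of bundles, and receives one of these bundles or nothing. An allocation $x$ is *efficient* if it maximizes $\sum_j b_j(x_j)$.

The auction draws an order $\prec$ on allocations, independently of the bids, and selects the first efficient allocation. A uniformly random order gives the uniform tie-breaking of BWS. Payments satisfy $0\le p_j(b,x)\le b_j(x_j)$, and utilities are quasi-linear. All rules, strategies and families of measures are assumed measurable.

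We fix a bidder $i$ with bundles $K_1,\dots,K_r$ and put $K_0=\emptyset$. We write $a_k=b_i(K_k)$ for his bids and $v_k$ for his values, with $a_0=v_0=0$. Vector inequalities are coordinatewise. Unless stated otherwise, $a$ and $v$ lie in $[0,H]^r$. The opponents' bids are unrestricted.

### 2.2 CAs as Bayesian Games

A *scenario* is a pair $\omega=(b_{-i},\prec)$. With independent private values, the opponents' strategies induce a distribution over scenarios that does not depend on $v$. We place no restriction on this distribution. With correlated values, Theorem 1 can be applied to each conditional distribution separately.

Let $\bar u_i(v,a)$ be the expected utility of bid $a$, and let
$$U_i(v)=\sup_a \bar u_i(v,a)$$
be the best-response utility. We omit the index $i$ when it is clear.

**Definition 1.** A strategy profile $s$ is an **$\varepsilon$-BNE** if $U_i(v)-\bar u_i(v,s_i(v))\le\varepsilon$ for every bidder $i$ and each of his valuations $v$.

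## 3 Payment Rules of Bounded Descent

A *difference inequality* has the form $a_k-a_l\ge\gamma$ or $a_k-a_l>\gamma$, with distinct $k,l\in\{0,\dots,r\}$. A *region* is the solution set in $\mathbb R^r$ of finitely many difference inequalities. We represent a region by at most one inequality per ordered pair $(k,l)$, keeping the strongest. Both $\mathbb R^r$ and $\emptyset$ are regions.

We allow the payment to fall when the bid rises, as long as the fall is covered by rebates. Each rebate is triggered by entering a region, and the total of all rebates is bounded.

**Definition 2.** A payment rule has **descent at most $\Lambda$** for bidder $i$ if, for every $b_{-i}$ and every allocation $x$, there is a measure $\mu_{b_{-i},x}$ on regions, of total mass at most $\Lambda$, such that
$$p_i(a',b_{-i},x)\le p_i(a,b_{-i},x)+\mu_{b_{-i},x}\{R: a\in R,\ a'\notin R\} \tag{1}$$
whenever $a'\le a$ are bids in $[0,H]^r$ at both of which $x$ is efficient.

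Descent $0$ is exactly the non-decreasing property on $[0,H]^r$. If $x_i=\emptyset$, the payment is zero and we take $\mu=0$. Our constructions use the measures $\mu$, which the proofs below give explicitly.

### 3.1 The Proxy and Proportional Rules

Let $W(L)$ be the largest reported welfare that coalition $L$ can achieve alone. The *core* at an efficient allocation $x$ consists of the vectors $p$ with $p_j\le b_j(x_j)$ for all $j$ and
$$\sum_{j\notin L}p_j\ \ge\ \beta_L:=W(L)-\sum_{j\in L}b_j(x_j)\qquad\text{for all }L\subseteq N. \tag{2}$$
Each $\beta_L$ is nonnegative, and the winning bids themselves satisfy (2).

Fix $b_{-i}$ and $x$, with $x_i=K_k$. If $i\notin L$, then $\beta_L$ does not depend on $a$. If $i\in L$, then distinguishing the bundle that $i$ receives in $W(L)$ gives
$$\beta_L=\max_{0\le l\le r}\,(a_l-a_k+\gamma_{L,l}), \tag{3}$$
where the constants $\gamma_{L,l}$ do not depend on $a$.

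For $\theta\ge0$, put $P_j^\theta=\min\{\theta,b_j(x_j)\}$ for the *proxy* rule and $P^\theta_j=\theta\, b_j(x_j)$ for the *proportional* rule. Each rule charges $P^{\alpha(a)}$, where $\alpha(a)$ is the least $\theta$ for which $P^\theta$ satisfies (2).

Proportional payments can fall arbitrarily steeply. Suppose $i$ bids $1$ on good $A$ and $1+\eta$ on $AB$, and one opponent bids $\eta$ on $B$. At the allocation that splits the goods, raising $i$'s bid on $A$ by $\eta$ lowers his payment from $1$ to $0$. The descent is nevertheless small.

**Proposition 1.** *The proxy and proportional rules have descent at most $H$.*

*Proof.* Fix $b_{-i}$ and $x$, with $x_i=K_k\neq\emptyset$. Since $P^\theta$ is non-decreasing in $\theta$, we have $\alpha(a)\le\theta$ exactly when $P^\theta$ satisfies (2). We claim that, for fixed $\theta$, this condition describes a region $R_\theta$.

If $i\in L$, the left side of (2) does not depend on $a$. By (3), the constraint then consists of lower bounds on the differences $a_k-a_l$, where $l=k$ gives a condition that always or never holds. If $i\notin L$, the right side is constant and the left side is a continuous non-decreasing function of $a_k$ alone. The constraint is then a lower bound on $a_k-a_0$, or it never holds. This proves the claim.

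Now let $a'\le a$. The region $R_\theta$ contains $a$ but not $a'$ exactly when $\alpha(a)\le\theta<\alpha(a')$.

For the proportional rule, $\alpha\le1$ and
$$\alpha(a')a'_k\le\alpha(a)a_k+H\,(\alpha(a')-\alpha(a))^+ .$$
So (1) holds when $\mu$ is $H$ times the image of Lebesgue measure on $[0,1]$ under $\theta\mapsto R_\theta$.

For the proxy rule, let $\tilde\alpha=\min\{\alpha,H\}$. The payment is $\min\{\tilde\alpha(a),a_k\}$, and
$$\min\{\tilde\alpha(a'),a'_k\}\le\min\{\tilde\alpha(a),a_k\}+(\tilde\alpha(a')-\tilde\alpha(a))^+ .$$
So (1) holds when $\mu$ is the image of Lebesgue measure on $[0,H]$. ∎

### 3.2 The VCG-nearest Rule

The VCG payments are $p^V_j=\beta_{N\setminus\{j\}}$. Among the core points of least total payment, *VCG-nearest* selects the one closest to $p^V$ in Euclidean distance. Let $d=\min\{n,m\}$, which bounds the number of winners.

**Proposition 2.** *VCG-nearest has descent at most $3r\,d^{d/2}H$. For a bidder with $r=1$, it has descent at most $\sqrt d\,H$, even if his opponents are multi-minded.*

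*Proof.* See Appendix A. ∎

### 3.3 The Bid Cap

For all the rules above, a sufficiently high cap loses nothing when the opponents' bids are bounded.

**Proposition 3.** *Suppose that $W(N\setminus\{i\})\le H/2$ in every scenario, and that the rule is non-decreasing on $\mathbb R^r_{\ge0}$, proxy, proportional or VCG-nearest. Then $\bar u(v,\cdot)$ has the same supremum over $\mathbb R^r_{\ge0}$ as over $[0,H]^r$.*

*Proof.* See Appendix A. ∎

## 4 The Sampled Utility Planes Algorithm

We first show that ties need more care than BWS give them. We then construct the candidates, state the main theorem, and derive the algorithm and its cost.

### 4.1 Profitable Ties

BWS evaluate a vertex $z$ by charging the payment at $z$ and using the allocation at $z+\delta\pi$. Here $\delta\downarrow0$, and $\pi$ is the best permutation of $(1,\dots,r)$. Their Theorem 1 asserts that the best vertex, evaluated in this way, is at least as good as any bid.

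**Proposition 4.** *This assertion fails for some non-decreasing rule and piecewise constant strategies.*

*Proof.* Take one good, three bidders and uniform tie-breaking. The winner pays the lower of the other two bids. This rule is individually rational and non-decreasing. Bidder 2 bids $1$, bidder 3 bids $0$ or $1$ with equal probability, and bidder 1 has value $1/2$.

A bid below $1$ earns $0$. A bid above $1$, or a bid of $1$ that wins all ties, earns $\frac12\cdot\frac12+\frac12\cdot(-\frac12)=0$. So every vertex is evaluated at $0$. But bidding exactly $1$ earns
$$\tfrac12\cdot\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac13\cdot\left(-\tfrac12\right)=\tfrac1{24}.\qquad∎$$

This rule is not core-selecting. It shows that a theorem about all non-decreasing rules must keep candidates that lie on a tie.

The same rule shows that the candidates must depend on the opponents' bids. Let bidder 2 bid $c$, let bidder 3 bid $0$ or $c+\eta$, and let $v=c/2$. Bids in $(c,c+\eta)$ earn $c/4$, while bids outside $[c,c+\eta]$ earn $0$. Any finite grid fixed in advance misses such an interval with $c$ close to $1$.

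### 4.2 Partitioning the Action Space

Fix a scenario $\omega$. Among the allocations that give $K_k$ to $i$, let $w_k$ be the largest reported welfare of the other bidders, and let $x^k$ be the $\prec$-first allocation attaining it. The auction selects $x^k$ exactly when $a$ lies in the *sector*
$$S_k(\omega)=\{a: a_k-a_l\ge w_l-w_k\text{ for all }l\ne k,\text{ strictly if }x^l\prec x^k\}.$$
The $r+1$ sectors are regions, and they partition $\mathbb R^r$. Apart from tie-breaking, they are the sectors of a tropical hyperplane [Develin and Sturmfels, 2004]. We abbreviate $\mu_{b_{-i},x^k}$ as $\mu_{\omega,k}$.

Because of strict inequalities, a region need not contain a least bid. We therefore use *directed bids* $q=(z,\sigma)\in\mathbb R^r\times\mathbb Z^r$, which stand for $q^\delta=z+\delta\sigma$ as $\delta\downarrow0$. A membership or inequality holds for $q$ if it holds for $q^\delta$ for all sufficiently small $\delta>0$. Ordinary bids have $\sigma=0$. For $q$ in the action space, put
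$$\bar u(v,q)=\liminf_{\delta\downarrow0}\bar u(v,q^\delta)\le U(v).$$

In each scenario, the allocation at $q^\delta$ is eventually constant, so the winning probabilities converge. Hence $\bar u(\cdot,q)$ is affine, and we call it the *utility plane* of $q$. If the payment is continuous in $a$ for each fixed allocation, the plane is obtained by charging the payment at $z$ and resolving ties first by $\sigma$ and then by $\prec$.

**Lemma 1.** *Consider a finite system of difference inequalities that includes $a\ge0$ and has a real solution. It has a least directed solution $q=(z,\sigma)$, and $\sigma\in\{0,\dots,r\}^r$. Moreover, the system contains $r$ inequalities such that every subsystem containing them also has least solution $q$.*

*Proof.* Order $\mathbb R\times\mathbb Z$ lexicographically, and write $q_k=(z_k,\sigma_k)$ and $q_0=(0,0)$. Represent an inequality on $a_k-a_l$ by an arc $l\to k$, of length $(\gamma,0)$ if it is weak and $(\gamma,1)$ if it is strict. A directed bid satisfies the inequality exactly when $q_k-q_l$ is at least this length.

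Since there is a solution, no cycle has positive length. Every node is reachable from node $0$, because the system includes $a\ge0$. Let $q_k$ be the length of a longest path from $0$ to $k$. These lengths satisfy every inequality, and they are realized by a spanning tree rooted at $0$.

The tree has $r$ arcs, so $0\le\sigma_k\le r$. Summing along its paths shows that every directed bid satisfying these $r$ inequalities is at least $q$. ∎

We call $q$ the *least point* of the region, always adding the constraints $a\ge0$. If the region contains a bid $a$, then $0\le q\le a$, so $q$ lies in the action space.

We can now describe the sampled candidates. Suppose the rule has descent at most $\Lambda$, and put
$$D=\max\{2H,\Lambda\}.$$
A *test* consists of a random scenario $\omega$ and regions $R_0,\dots,R_r$. Region $R_k$ is drawn according to $\mu_{\omega,k}/D$, and equals $\mathbb R^r$ with the remaining probability.

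Draw $T\ge r$ independent tests $(\omega_t,R_{t,0},\dots,R_{t,r})$. Let $Q_T$ consist of the least points of all regions
$$\bigcap_{t\in I}S_{k_t}(\omega_t)\ \cap\ \bigcap_{t\in I'}R_{t,k_t} \tag{4}$$
that meet $[0,H]^r$, where $I'\subseteq I\subseteq\{1,\dots,T\}$, $|I|=r$ and $k_t\in\{0,\dots,r\}$. This set does not depend on $v$. For non-decreasing rules, it does not depend on the rule either.

**Theorem 1.** *Let bidder $i$'s bids and values lie in $[0,H]^r$, let the payment rule have descent at most $\Lambda$, and let the opponents' strategies be arbitrary.*

*(a) For every $T\ge r$, we have $|Q_T|\le(8eT/r)^r$, and for every $v$,*
$$0\le\mathbb E\Big[U(v)-\max_{q\in Q_T}\bar u(v,q)\Big]\le\frac{Dr}{T+1}.$$

*(b) For every $0<\varepsilon\le D$, a deterministic construction from quantiles gives a set $Q$ of at most $(9r^4D/\varepsilon)^r$ directed bids such that, for all $v$,*
$$\max_{q\in Q}\bar u(v,q)\le U(v)\le\max_{q\in Q}\bar u(v,q)+\varepsilon .$$

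*(c) Suppose that the rule is non-decreasing and the opponents use finitely many bids. Call a nonempty intersection of the action space with one sector per scenario a cell, and let $Q^*$ be the finite set of least points of cells. Then, for all $v$,*
$$U(v)=\max_{q\in Q^*}\bar u(v,q).$$
*This part also holds without the cap $H$.*

*Proof.* See Appendix B. ∎

Part (c) covers the setting of BWS. Their permutations are replaced by vectors $\sigma$ that may have zero or repeated entries, and this preserves profitable ties. In Proposition 4, the single point $\{1\}$ is a cell.

### 4.3 The Algorithm

Repeating the construction in part (a) gives a guarantee for all valuations at once.

> **Algorithm 1: Sampled utility planes**
>
> **Input:** strategy profile $s$, accuracy $0<\varepsilon\le D$, failure probability $\rho\in(0,1)$.
>
> 1. Set $T=\lceil4rD/\varepsilon\rceil$ and $J=\big\lceil r\log_2\lceil2H/\varepsilon\rceil+\log_2(n/\rho)\big\rceil$.
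> 2. For each bidder $i$, draw $J$ independent copies of $Q_T$ against $s_{-i}$.
> 3. Compute the utility planes of all these candidates.
> 4. Return, for each $i$, the upper envelope $\mathrm{env}_i$ of his planes.

**Theorem 2.** *Suppose that values are independent, that each bidder has $r$ bundles with bids and values in $[0,H]$, and that the rule has descent at most $\Lambda$ for each bidder. With probability at least $1-\rho$,*
$$\mathrm{env}_i(v)\le U_i(v)\le \mathrm{env}_i(v)+\varepsilon\qquad\text{for all }i\text{ and all }v\in[0,H]^r .$$
*On this event, the least $\varepsilon^*$ for which $s$ is an $\varepsilon^*$-BNE lies in $[\hat\varepsilon,\hat\varepsilon+\varepsilon]$, where*
$$\hat\varepsilon=\max_i\,\sup_v\,\big(\mathrm{env}_i(v)-\bar u_i(v,s_i(v))\big)$$
*and $v$ ranges over the valuations of bidder $i$.*

*Proof.* The inequality $\mathrm{env}_i\le U_i$ always holds. For fixed $i$ and $v$, one copy of $Q_T$ has expected error at most $\varepsilon/4$ by Theorem 1(a). By Markov's inequality, all $J$ copies have error above $\varepsilon/2$ with probability at most $2^{-J}$.

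Take a union bound over the $n$ bidders and the $\lceil2H/\varepsilon\rceil^r$ points of $[0,H)^r$ whose coordinates are multiples of $\varepsilon/2$. With probability at least $1-\rho$, the error is at most $\varepsilon/2$ at all these points.

Every $v$ has such a point $v'$ with $0\le v_k-v'_k\le\varepsilon/2$ for all $k$. The slopes of a utility plane are nonnegative and sum to at most one. Therefore
$$U_i(v)\le U_i(v')+\varepsilon/2\le\mathrm{env}_i(v')+\varepsilon\le\mathrm{env}_i(v)+\varepsilon .$$
The statement about $\varepsilon^*$ follows from Definition 1. ∎

**Discussion.** For any strategy $s_i$, the envelope bounds the utility loss at any given valuation. If $s_i$ is piecewise constant on finitely many polytopes, the function maximized in $\hat\varepsilon$ is convex on each piece. It then suffices to check the vertices of the pieces, as in Bosshard et al. [2020].

By Proposition 3, the result also covers uncapped deviations under the rules listed there, provided $H$ is at least twice the largest reported welfare under $s$.

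If the payment is continuous in $a$ for each fixed allocation, the planes can be estimated from samples too. The error of an estimated plane is largest at one of the $2^r$ corners of $[0,H]^r$. By Hoeffding's inequality, $O\big((H/\varepsilon)^2(r+\log(C/\rho))\big)$ fresh scenarios estimate $C$ planes uniformly within $\varepsilon$, with probability at least $1-\rho$.

### 4.4 Runtime Analysis

Like BWS, we count utility planes. This count leaves out winner determination and the computation of the regions $R_\theta$. Given the sectors and regions of the tests, $Q_T$ can be listed with $(8eT/r)^r\,\mathrm{poly}(r)$ arithmetic operations (Appendix B).

Algorithm 1 computes at most $J\,(109D/\varepsilon)^r$ planes per bidder. For non-decreasing, proxy and proportional payments, $D=2H$. Under these rules, taking $T=\lceil6rH/\varepsilon\rceil$ in Theorem 1(a), with $\varepsilon\le H$, determines $U(v)$ at one valuation within $\varepsilon$, with probability at least $2/3$, from at most $(153H/\varepsilon)^r$ planes. For general non-decreasing rules, only the constant in the base can be improved.

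**Theorem 3.** *Let $H=1$, $r\ge1$ and $0<\varepsilon\le1/20$. There are a two-bidder CA, an opponent strategy and a valuation $v$ with the following property. Suppose a randomized algorithm accesses the payment rule only through utility planes, and for every non-decreasing rule returns $U(v)$ within $\varepsilon$ with probability at least $2/3$. Then it computes at least $\frac13(55\varepsilon)^{-r}$ planes in the worst case.*

*Proof.* The goods are $M=\{1,\dots,r+1\}$. Bidder $i$ has bundles $\{1\},\dots,\{r\}$, each of value $1$. The opponent draws $k\in\{1,\dots,r\}$ and $\theta\in[\frac12,1]$ independently and uniformly. He bids $1+\theta$ on $M$, $1$ on $M\setminus\{k\}$, and $0$ elsewhere.

Almost surely, $i$ wins good $k$ if $a_k>\theta$, and nothing otherwise. With $y_k(a)=(2a_k-1)^+$, he wins with probability $g(a)=\frac1r\sum_ky_k(a)$.

Any coordinatewise non-decreasing function $P:[0,1]^r\to[0,\frac12]$ defines a non-decreasing rule: $i$ pays $\min\{a_k,P(a)\}$ for good $k$, and the opponent pays nothing. Winning bids are at least $\frac12$, so
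$$\bar u(v,a)=g(a)\,(1-P(a)).$$

Put $\phi(g)=(1-\frac1{2g})^+$, with $\phi(0)=0$. Under the rule $P_0(a)=\phi(g(a))$, the utility is $\min\{g(a),\frac12\}$, so $U(v)=\frac12$.

Now let $\eta=5\varepsilon\le\frac14$. Draw $y^*$ uniformly from $[\frac34,1]^r$, let $g^*$ be the mean of its coordinates, and define
$$P^*(a)=\begin{cases}\phi(\min\{g(a),\,g^*-\eta\})&\text{if }y(a)\le y^*,\\ P_0(a)&\text{otherwise.}\end{cases}$$
This function is non-decreasing, since it truncates $P_0$ from above on a downward closed set. The bid with $y(a)=y^*$ earns $g^*/(2(g^*-\eta))\ge\frac12+\frac\eta2$. As $\eta/2>2\varepsilon$, no answer is correct for both $P_0$ and $P^*$.

The planes of a directed bid $(z,\sigma)$ under the two rules can differ only if $y(z)\le y^*$ and $g(z)\ge g^*-\eta$. This confines $y^*$ to a simplex of volume $(r\eta)^r/r!\le(e\eta)^r$. For fixed $z$, the event has probability at most $(4e\eta)^r\le(55\varepsilon)^r$.

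Run the algorithm on both rules with the same random choices. Its queries under $P_0$ are independent of $y^*$. If it makes at most $C$ queries, the two runs differ with probability at most $C(55\varepsilon)^r$. Both runs are correct with probability at least $1/3$, and in that case they differ. ∎

## 5 Conclusion

We have shown that, for bounded bids and values, finitely many utility planes approximate the best-response utility against arbitrary strategies under every rule of finite descent. The proxy and proportional rules obey the same bound on the number of planes as non-decreasing rules. For black-box non-decreasing rules, that bound is optimal up to the constant in its base.

Our algorithm verifies a given strategy profile and does not guarantee that a search will find a good one. We have not evaluated it experimentally. We also leave open how far the factor $d^{d/2}$ for multi-minded bidders under VCG-nearest can be reduced.

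## A Proofs for the Payment Rules

### Proof of Proposition 2

Fix $b_{-i}$ and $x$ with $x_i\ne\emptyset$. Let $a'\le a$ be bids at which $x$ is efficient, and put $\eta=\|a-a'\|_\infty$.

A bound $p_i(a')\le p_i(a)+\lambda\eta$ for all such pairs implies descent at most $r\lambda H$. To see this, for each $l\ge1$ put density $\lambda$ on the regions $\{a_l\ge\theta\}$ with $\theta\in[0,H]$. The regions containing $a$ but not $a'$ then have mass $\lambda\sum_l(a_l-a'_l)\ge\lambda\eta$.

**General $r$.** We use the standard active-set analysis of parametric quadratic programs. Losers pay zero, both in the core and under VCG, so we keep only the winners' coordinates. There are at most $d$ of them.

The core has the form $\{p:Bp\ge h\}$, where $B$ is a fixed matrix with entries in $\{0,\pm1\}$. Since $a'\le a$, each difference $a_l-a_k$ changes by at most $\eta$ between the two bids. By (3), so does each entry of $h$ and of $p^V$.

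Interpolate $h$ and $p^V$ linearly between their values at $a$ and $a'$, with parameter $t\in[0,1]$. The polytope stays bounded, and it stays nonempty by convexity. Let $p(t)$ be the point closest to $p^V(t)$ among its points of least sum.

By the optimality conditions for linear and convex quadratic programs, a feasible $p$ equals $p(t)$ exactly when some set $E$ of rows satisfies
$$B_Ep=h_E(t),\qquad \mathbf 1\in\operatorname{cone}(B_E),\qquad p-p^V(t)\in\operatorname{cone}(B_E)+\mathbb R\mathbf 1 ,$$
where the cone is generated by the rows. For fixed $E$, these conditions and feasibility define a polyhedron of pairs $(t,p)$. Its projection to $t$ is a closed interval, and finitely many such intervals cover $[0,1]$.

On one such interval, $p(t)-p^V(t)$ lies in the row space of $B_E$. Let $F$ consist of a maximal linearly independent set of rows of $B_E$, and let $F^+$ be its pseudoinverse. Then
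$$p(t)=(\mathrm{Id}-F^+F)\,p^V(t)+F^+h_F(t).$$
The matrix $\mathrm{Id}-F^+F$ is an orthogonal projection. So $p(t)$ moves at Euclidean speed at most $\sqrt d\,\eta\,(1+\|F^+\|_2)$.

Suppose $F$ has $f\le d$ rows. The positive definite integer matrix $FF^\top$ has determinant at least $1$ and trace at most $fd$. For $f>1$, the AM-GM inequality bounds the product of its $f-1$ largest eigenvalues by
$$\Big(\frac{fd}{f-1}\Big)^{f-1}\le e\,d^{\,d-1}.$$
Its least eigenvalue is therefore at least $1/(e\,d^{d-1})$, and this also holds for $f=1$. Hence $\|F^+\|_2\le\sqrt e\,d^{(d-1)/2}$. Summing over the intervals gives
$$|p_i(a')-p_i(a)|\le(\sqrt d+\sqrt e\,d^{d/2})\,\eta\le3d^{d/2}\eta .$$

**The case $r=1$.** As in Abhishek and Hajek [2012], we separate the constraint $p_i\le a$ from the rest of the core. For $i\in L$, equation (3) reads
$$\beta_L=\max\{\beta_{L\setminus\{i\}}-a,\ \gamma_{L,1}\}.$$
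The bound given by the first term follows from $p_i\le a$ and the constraint for $L\setminus\{i\}$. So the core is $Z\cap\{p_i\le a\}$, where the polyhedron $Z$ does not depend on $a$.

If $p_i(a)\ge a'$, then $p_i(a')\le a'\le p_i(a)$. Otherwise $p(a)$ lies in the core at $a'$. The minimum-revenue core at $a'$ then contains $p(a)$ and is a subset of the one at $a$. Thus $p(a)$ and $p(a')$ are the projections of $p^V(a)$ and $p^V(a')$ onto the same convex set. Projections are non-expansive, so $|p_i(a')-p_i(a)|\le\sqrt d\,\eta$. ∎

### Proof of Proposition 3

Let $\max_la_l=H+t$ with $t>0$, and put $a'_l=(a_l-t)^+$. We show that $a'$ is at least as good as $a$ in every scenario.

For $L\ni i$, we have $W(L)=\max_l(a_l+w_{L,l})$ with constants $w_{L,l}\in[0,H/2]$. An index with $a_l\le t$, including $l=0$, attains this maximum neither at $a$ nor at $a'$. All other terms fall by exactly $t$.

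Consequently, the selected allocation and every $\beta_L$ are unchanged, and $i$ wins a bundle $K_k$ with $a'_k\ge H/2$. The constraints (2) that contain $p_i$ have $i\notin L$, hence $\beta_L\le H/2$. For nonnegative payments, they hold whenever $p_i\ge H/2$. It remains to compare payments.

- **Non-decreasing rules.** The payment does not rise, because $a'\le a$.
- **Proxy.** The vectors $P^\theta$ at $a$ and $a'$ differ only in coordinate $i$, and only when both have $P^\theta_i\ge H/2$. So $\alpha$ is unchanged, and the payment does not rise.
- **Proportional.** The payment is the maximum of $a_k\beta_L/\sum_{j\notin L}b_j(x_j)$ over coalitions with positive denominator. For fixed $\beta_L$, each term is non-decreasing in $a_k$.
- **VCG-nearest.** At both bids, every minimum-revenue core point has $p_i\le H/2$, and the two cores agree on that halfspace. The VCG point is also unchanged, so the payment is unchanged. ∎

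## B Proof of Theorem 1

We first count the choices of sectors in (4). The next lemma is a version, with tie-breaking, of the fact that a maximal cell of a tropical arrangement is determined by its coarse type [Dochtermann et al., 2012].

**Lemma 2.** *Given $r$ scenarios $\omega_t$, at most $\binom{2r}{r}$ assignments $(k_t)$ satisfy $\bigcap_tS_{k_t}(\omega_t)\neq\emptyset$.*

*Proof.* Give index $k$ in scenario $t$ the cost $(-w_k,\ \text{position of }x^k\text{ in }\prec)$, and compare costs lexicographically. If $a\in S_{k_t}(\omega_t)$, then $k_t$ is the unique minimizer of this cost minus $(a_k,0)$.

Sum over $t$, and compare $(k_t)$ with any other assignment that uses each index equally often. The terms involving $a$ cancel, so $(k_t)$ has strictly smaller total cost. An assignment with nonempty intersection is therefore determined by its vector of multiplicities. There are $\binom{2r}{r}$ vectors of $r+1$ nonnegative integers with sum $r$. ∎

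The proof also shows how to list $Q_T$. For each $I$ and each vector of multiplicities, solve one minimum-cost assignment problem. Then, for each $I'$, solve the longest-path problem of Lemma 1, and keep the result if it exists and lies in $[0,H]^r$.

Next, we bound the loss from lowering a bid.

**Lemma 3.** *Let $a'\le a$ and $v$ lie in $[0,H]^r$, and let $k=k(\omega)$ be the index with $a\in S_k(\omega)$. Then*
$$\bar u(v,a)-\bar u(v,a')\le\mathbb E_\omega\Big[2H\cdot\mathbf 1\{a'\notin S_k(\omega)\}+\mathbf 1\{a'\in S_k(\omega)\}\,\mu_{\omega,k}\{R:a\in R,\ a'\notin R\}\Big].$$

*Proof.* If $a'\in S_k(\omega)$, both bids lead to the allocation $x^k$, and (1) applies. Otherwise, we use that both utilities lie in $[-H,H]$. ∎

### Proof of part (a)

By Lemma 2,
$$|Q_T|\le\binom Tr\binom{2r}r2^r\le(8eT/r)^r .$$
Every candidate lies in the action space, so the error is nonnegative.

Fix $v$ and a bid $a$. For a test $\tau=(\omega,R_0,\dots,R_r)$, let $k$ be the index with $a\in S_k(\omega)$, and define
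$$C_\tau=\begin{cases}S_k(\omega)\cap R_k&\text{if }a\in R_k,\\ S_k(\omega)&\text{otherwise.}\end{cases}$$
This region contains $a$. A bid $a'$ can miss it in two disjoint ways: it misses $S_k(\omega)$, or it lies in $S_k(\omega)$ while $R_k$ contains $a$ but not $a'$. By Lemma 3 and the distribution of $R_k$,
$$\bar u(v,a)-\bar u(v,a')\le D\Pr_\tau[a'\notin C_\tau]\qquad\text{whenever }0\le a'\le a. \tag{5}$$

Let $q$ be the least point of $C_{\tau_1}\cap\dots\cap C_{\tau_T}$. By Lemma 1, it is also the least point of the intersection of some $r$ of these regions. That intersection has the form (4) and contains $a$, so $q\in Q_T$.

We have $0\le q^\delta\le a$ for small $\delta$. For each $\tau$, whether $q^\delta\in C_\tau$ is eventually constant as $\delta\downarrow0$. Applying (5) and dominated convergence gives
$$\bar u(v,a)-\bar u(v,q)\le D\Pr_\tau[q\notin C_\tau]. \tag{6}$$

To bound the expectation of the right side, draw $T+1$ independent tests. Let $\hat q$ be the least point for all of them, and let $q^{(t)}$ be the least point when test $t$ is omitted.

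The $r$ inequalities that Lemma 1 provides for $\hat q$ come from at most $r$ tests. For every other test $t$, we have $q^{(t)}=\hat q\in C_{\tau_t}$. So at most $r$ indices $t$ have $q^{(t)}\notin C_{\tau_t}$. These $T+1$ events are equally likely, and therefore
$$\mathbb E\Big[\Pr_\tau[q\notin C_\tau]\Big]=\Pr\big[q^{(T+1)}\notin C_{\tau_{T+1}}\big]\le\frac r{T+1}.$$

Together with (6), this gives
$$\mathbb E\Big[\max_{q\in Q_T}\bar u(v,q)\Big]\ge\bar u(v,a)-\frac{Dr}{T+1}.$$
The left side does not depend on $a$, so we may take the supremum over $a$. ∎

### Proof of part (b)

For each of the $r(r+1)$ ordered pairs $(k,l)$, we define a measure $\nu_{kl}$ on inequalities with left side $a_k-a_l$. In scenario $\omega$, put mass $2H$ on the $(k,l)$-inequality of $S_k(\omega)$. Add the images of $\mu_{\omega,1},\dots,\mu_{\omega,r}$ under the map that takes a region to its $(k,l)$-inequality, if it has one. Then average over $\omega$. The total mass of $\nu_{kl}$ is at most $2H+r\Lambda\le(r+1)D$.

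If a region contains $a$ but not $a'$, then one of its inequalities holds at $a$ and fails at $a'$. So Lemma 3 gives, for $0\le a'\le a$,
$$\bar u(v,a)-\bar u(v,a')\le\sum_{k\neq l}\nu_{kl}\{\text{inequalities that hold at }a\text{ and fail at }a'\}. \tag{7}$$

Put $\eta=\varepsilon/(r(r+1))$. Consider the distribution of right-hand sides under $\nu_{kl}$, and let $\Gamma_{kl}$ be the set of its quantiles at the positive multiples of $\eta$ below its total mass. Then
$$|\Gamma_{kl}|\le G:=r(r+1)^2D/\varepsilon,$$
and each component of $\mathbb R\setminus\Gamma_{kl}$ has mass at most $\eta$.

Given a bid $a$, form the system consisting of the nonnegativity constraints and all weak and strict $(k,l)$-inequalities that hold at $a$ and have their right side in $\Gamma_{kl}$. Let $q$ be its least point, and let $a'=q^\delta$ for small $\delta$. Then $a'$ solves the system and $0\le a'\le a$.

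Consider the $(k,l)$-inequalities that hold at $a$ and fail at $a'$. None has its right side in $\Gamma_{kl}$. Suppose two of them had right sides $\gamma_1<\gamma<\gamma_2$ with $\gamma\in\Gamma_{kl}$. Then $a_k-a_l>\gamma$, so $a'_k-a'_l>\gamma>\gamma_1$, which is a contradiction. Hence all their right sides lie in one component of $\mathbb R\setminus\Gamma_{kl}$.

Each term of (7) is thus at most $\eta$. Letting $\delta\downarrow0$ gives $\bar u(v,q)\ge\bar u(v,a)-\varepsilon$ for every $v$.

Finally, $q$ is determined by the tree in Lemma 1. Over all choices of $a$, each of the nodes $1,\dots,r$ has at most $2rG+1$ possible incoming arcs. Let $Q$ consist of the directed bids in $[0,H]^r$ determined by trees on these arcs. Then $Q$ contains $q$ for every $a$, and
$$|Q|\le(2rG+1)^r\le(9r^4D/\varepsilon)^r.\qquad∎$$

### Proof of part (c)

There are finitely many opposing bid profiles and finitely many orders $\prec$. So there are finitely many cells, and they partition the action space.

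Let $a$ be any bid, and let $q$ be the least point of its cell. For small $\delta$, the bid $q^\delta$ lies in the same cell and satisfies $q^\delta\le a$. In every scenario it therefore leads to the same allocation as $a$, at a payment that is no higher. Hence
$$\bar u(v,a)\le\bar u(v,q)\le U(v).$$
Taking the supremum over $a$ proves the equality. The argument does not use the cap. ∎
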